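# How Much Power Can a Non-Bayesian Test Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekel and Feinberg (2005) used randomization and the continuum hypothesis to construct tests of a forecaster that cannot be manipulated. Both devices later proved unnecessary for that purpose. We show that both matter once the tester asks for a guarantee in probability. Given two predictions of a binary process whose likelihood ratio diverges faster than $\rho\in(0,1)$ bits per period, she wants at least one of them to be rejected with high probability when the other is true. If the truth may be rejected with probability $\varepsilon\in(0,1)$, the best guarantee is exactly $\varepsilon$ for deterministic Borel tests. For jointly measurable random tests it is exactly $\min_{b\ge0}\{b\varepsilon+(1+b+\dots+b^{L-1})^{-1}\}>\varepsilon$, where $L=\lceil1/\rho\rceil$. For arbitrary deterministic tests it is $1$ under the continuum hypothesis and $\varepsilon$ in the random real model, so ZFC does not determine it. Finally, every Borel test that passes the truth almost surely is blind on some continuum of predictions: they are concentrated on pairwise disjoint sets, yet each passes at every point of all these sets. **JEL Classification:** C12, D83

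## 1 Introduction

Dekel and Feinberg (2005) studied a tester who has no prior and must decide whether a potential expert knows the distribution of a stochastic process. They constructed a random *category test* under which every randomized prediction fails on an uncountable set of realizations. Under the continuum hypothesis the set can be made category II. Dekel and Feinberg (2006) dispensed with the tester's randomization. Olszewski and Sandroni (2009) dispensed with the continuum hypothesis as well, giving an explicit deterministic test under which failure occurs everywhere outside a category I set.

These results say that a false prediction fails on many realizations. They do not say that it is likely to fail, and in this paper we determine how far they can be improved in that direction. No test makes every false prediction likely to fail, since the truth may be concentrated on a realization where that prediction passes. We therefore ask for much less. Suppose that the data tell two predictions apart at an exponential rate greater than $\rho$, where $0<\rho<1$. We ask only that *at least one* of them be likely to fail when the other is true. The probability with which a test ensures this for all such pairs is its *guaranteed power*.

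We find the best guaranteed power in three classes of tests that reject the truth with probability at most $\varepsilon\in(0,1)$.

* For deterministic Borel tests it is $\varepsilon$ (Proposition 4). This is what the tester would get by ignoring the data and rejecting at random.
* For jointly measurable random tests it is
$$\beta(\varepsilon,\rho)=\inf_{b\ge0}\Big\{b\varepsilon+\frac1{1+b+\dots+b^{L-1}}\Big\},\qquad L=\lceil1/\rho\rceil \tag{1}$$
(Proposition 6). This lies strictly between $\varepsilon$ and $1$ and is at most $\varepsilon+\rho$. For $\rho\ge1/2$ it equals $2\sqrt\varepsilon-\varepsilon$, which is about $0.40$ when $\varepsilon=0.05$.
* For arbitrary deterministic tests it is $1$ under the continuum hypothesis and $\varepsilon$ in the random real model (Propositions 4 and 5). Here, then, the set-theoretic assumption cannot simply be dropped.

In each class the value can be approached by unmanipulable tests that reject in finite time (Proposition 8).

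For tests that pass the truth with probability 1, as category tests do, there is a stronger limitation. Dekel and Feinberg start from a continuum of disjoint sets, pick one, and fail on it any prediction that gives it probability zero. We show that every Borel test of this accuracy, and every jointly measurable random one, has a continuum of disjoint sets on which the opposite happens. Each set carries a prediction, and all these predictions pass everywhere on all the sets (Proposition 7).

Our tests examine one prediction at a time. A tester who sees two predictions together can compare them, as in Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008). Kavaler and Smorodinsky (2019) give a comparison test that identifies the true prediction whenever the two are mutually singular, and they note that any single-expert test also induces a comparison. Our results measure what is lost by testing separately. Pomatto (2021) designs a test for a given class of predictions, and work on orthogonal measures, such as Maharam (1982), looks for separating sets for a given family. In our problem the test is fixed first and the family is chosen afterwards. We are not aware of earlier bounds on guaranteed power.

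The idea behind (1) is that a false prediction finds the data more surprising than the true one does, by more than $\rho$ bits per period. A true prediction is surprised by at most one bit per period, which leaves room for $L$ levels of surprise. The tester exploits this by rejecting higher levels more often. Conversely, we construct predictions whose errors look, to any given measurable test, like a move up by exactly one level. The tester's strategy is related to the random threshold of Cover (1987), and the opposing construction uses the geometric weights of the two-envelope paradox (Broome 1995). The set-theoretic steps use Sierpiński's well-ordering argument and the symmetry principle of Freiling (1986). The passage from pairs to a continuum is in the style of Mycielski (1967).

## 2 Tests and guaranteed power: definitions

Let $\Omega=\{0,1\}^{\mathbb N}$, and let $\Delta(\Omega)$ be the set of Borel probability measures on $\Omega$ with the weak* topology. Its members are called predictions. They may have atoms and need not have full support. We write $m$ for the uniform measure and $P[\omega^n]$ for the probability that $P$ gives to the first $n$ outcomes of $\omega$. Logarithms are to base 2.

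A *test* $t$ assigns to each $P$ a Borel set $t(P)$ of realizations at which $P$ passes. It is an *$\varepsilon$-test* if $P(t(P))\ge1-\varepsilon$ for all $P$. It is *Borel* if $\{(P,\omega):\omega\in t(P)\}$ is Borel. A *category test* is a $0$-test for which every $t(P)$ is category I, that is, a countable union of nowhere dense sets.

A *measurable random test* is a family of tests $t_\theta$, indexed by a probability space $(\Theta,\lambda)$, such that $\{(\theta,P,\omega):\omega\in t_\theta(P)\}$ belongs to the product $\sigma$-field. Dekel and Feinberg do not impose this condition, but our bounds for random tests use it. The rejection probability
$$\varphi(P,\omega)=\lambda(\{\theta:\omega\notin t_\theta(P)\})$$
is then a Borel function. For a deterministic test, $\varphi$ is the indicator of rejection. The probability that $P$ fails when $Q$ is true is
$$r(P\mid Q)=\int\varphi(P,\omega)\,dQ(\omega).$$
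A measurable random test is a *random $\varepsilon$-test* if $r(P\mid P)\le\varepsilon$ for all $P$.

Throughout, $0\le\varepsilon<1$, $0<\rho<1$ and $L=\lceil1/\rho\rceil\ge2$. Predictions $P$ and $Q$ are *$\rho$-separated* if
$$\liminf_{n\to\infty}\frac1n\log\frac{P[\omega^n]}{Q[\omega^n]}>\rho\qquad P\text{-almost surely}, \tag{2}$$
and the same holds with $P$ and $Q$ interchanged. A positive number divided by zero is $+\infty$. Such predictions are mutually singular. The *guaranteed power* of a test is
$$\inf\big\{\max\{r(P\mid Q),\,r(Q\mid P)\}: P,Q\text{ are }\rho\text{-separated}\big\}. \tag{3}$$

Without the maximum in (3), no test could guarantee more than $\varepsilon$. Indeed, some $\omega$ has $\varphi(m,\omega)\le\varepsilon$, and the point mass $\delta_\omega$ is $\rho$-separated from $m$.

Call a test *unmanipulable* if, for every randomized prediction $\mu\in\Delta(\Delta(\Omega))$ and every $\omega$ outside a category I set depending on $\mu$, $\mu$-almost every prediction fails at $\omega$. We use the following test $t^*$ of Olszewski and Sandroni (2009). Fix a dense sequence $x_1,x_2,\dots$ in $\Omega$. Let $C_{ik}(P)$ be the largest cylinder around $x_i$ with $P(C_{ik}(P)\setminus\{x_i\})\le2^{-i-k}$. Reject $P$ on $\bigcap_k\bigcup_iC_{ik}(P)\setminus\{x_1,x_2,\dots\}$. This is a Borel category test, and their Theorem 1 states that it is unmanipulable.

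We also use, without further comment, the fact that integrating a bounded Borel function against a measure yields a Borel function of the measure and of any parameters (Kechris 1995, Theorem 17.25).

## 3 Preliminary results

Define the *surprise* of $P$ at $\omega$ by
$$h_P(\omega)=\limsup_{n\to\infty}\,-\frac1n\log P[\omega^n]\in[0,\infty].$$
This is a Borel function of $(P,\omega)$, and it vanishes at the atoms of $P$.

**Lemma 1** *For every $P$ we have $h_P\le1$ $P$-almost surely. If $P$ and $Q$ are $\rho$-separated, then $h_P>h_Q+\rho$ $Q$-almost surely.*

**Proof.** The event $\{P[\omega^n]\le2^{-n}n^{-2}\}$ has $P$-probability at most $n^{-2}$, so the first claim follows from the Borel–Cantelli lemma. In particular, $h_Q$ is finite $Q$-almost surely. The second claim then follows from
$$h_P(\omega)\ge h_Q(\omega)+\liminf_n\frac1n\log\frac{Q[\omega^n]}{P[\omega^n]}.\qquad\blacksquare$$

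Lemma 1 is the basis of our optimal measurable tests. The following construction will be used against random tests.

Divide time into consecutive blocks of lengths $n_1,n_2,\dots$. Then $\Omega=\prod_kW_k$, where $W_k=\{0,1\}^{n_k}$, and we write $\omega_{(k)}$ for the $k$th block of $\omega$. Block $k$ has $L_k$ *levels* and $M_k$ *labels*. Given exponents $0<a_1<a_2<\dots<1$, put $c_{k,i}=\lceil2^{a_in_k}\rceil$.

A *design* specifies, for each $k$, pairwise disjoint sets
$$B_k(i,u)\subset W_k,\qquad|B_k(i,u)|=c_{k,i}\qquad(1\le i\le L_k,\ 1\le u\le M_k).$$
A *random design* is chosen uniformly in each block, independently across blocks. For $i\le L_k$ let
$$V_k(i,u)=B_k(i,u)\cup\bigcup_{j<i}\ \bigcup_{u'\le M_k}B_k(j,u'),$$
and for $i>L_k$ let $V_k(i,u)=W_k$. The size $v_{k,i}=|V_k(i,u)|$ does not depend on $u$, and
$$V_k(i,u')\subset V_k(i+1,u)\quad\text{for all }i,u,u'. \tag{4}$$

Given positive weights $w_i$ that sum to 1 and a label sequence $s=(s_k)$ with $1\le s_k\le M_k$, define
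$$R_{s,i}=\bigotimes_k\operatorname{Unif}\big(V_k(i,s_k)\big),\qquad P_s=\sum_iw_iR_{s,i}. \tag{5}$$
Thus $P_s$ is a continuous function of its *code* $Z_s=(V_k(i,s_k))_{k\ge1,\,i\le L_k}$. The approximation errors below are controlled by
$$\eta_k=\max_{i\le L_k}\frac{1+M_k\sum_{j<i}c_{k,j}}{c_{k,i}}.$$

We use two choices of parameters.

**(F)** Here $L_k=L$, $M_k=M$ and $n_k=n_0+k$, with fixed exponents $a_1,\dots,a_L$ and weights $w_1,\dots,w_L$. Designs exist when $n_0$ is large. Since $\eta_k$ is exponentially small in $n_k$, we have $\sum_k\eta_k\to0$ as $n_0\to\infty$.

**(I)** Here $L_k=M_k=k$ and $n_k=(k+2)^4$, with $a_i=i/(i+1)$ and $w_i=2^{-i}$ for all $i\ge1$. Designs exist because block $k$ needs at most $2k^22^{a_kn_k}\le2^{n_k}$ points. With $a_0=0$ we have $a_i-a_{i-1}\ge(k+2)^{-2}$ for $i\le k$. Hence $\eta_k\le2k^22^{-(k+2)^2}$, which is summable.

The next lemma shows that the data separate the predictions in (5) exponentially fast.

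**Lemma 2** *Fix a design in case (F) or (I), a label sequence $s$ and a level $i$. For $R_{s,i}$-almost every $\omega$ we have $\omega_{(k)}\in B_k(i,s_k)$ for all large $k$. If $s'_k\ne s_k$ for all large $k$, then $R_{s,i}$-almost surely*
$$\liminf_n\frac1n\log\frac{P_s[\omega^n]}{P_{s'}[\omega^n]}\ge a_{i+1}-a_i,$$
*where the right side is read as $+\infty$ when $i=L$ in case (F).*

**Proof.** When $i\le L_k$, the event $\omega_{(k)}\notin B_k(i,s_k)$ has probability at most $\eta_k$. The Borel–Cantelli lemma gives the first claim.

Hence almost surely there is a $k$ with $i\le L_k$, $s_k\ne s'_k$ and $\omega_{(k)}\in B_k(i,s_k)$. This set is disjoint from $V_k(j,s'_k)$ for every $j\le i$. So $R_{s',j}[\omega^n]=0$ for all $j\le i$ and all large $n$, which settles $i=L$ in case (F).

In the other cases put $N_k=n_1+\dots+n_k$. Almost surely, for large $k$ and $N_k\le n<N_{k+1}$,
$$P_{s'}[\omega^n]\le\prod_{l\le k}v_{l,i+1}^{-1},\qquad P_s[\omega^n]\ge w_i\prod_{l\le k+1}v_{l,i}^{-1}.$$
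The result follows because $N_{k+1}/N_k\to1$ and $(\log v_{l,j})/n_l\to a_j$ for $j=i,i+1$. ∎

However, to a tester who knows only one prediction, level $i$ of a rival looks like level $i+1$ of the prediction she knows. We measure total variation as the largest difference between the probabilities of an event.

**Lemma 3** *Let $i<L_k$ and $u\ne u'$. Draw a random design, and then draw two independent uniform points of $V_k(i,u')$. Conditional on $(V_k(j,u))_{j\le L_k}$, the law of this pair is within $3\eta_k$ in total variation of the law of two independent uniform points of $V_k(i+1,u)$.*

**Proof.** Let $D=V_k(i+1,u)\setminus V_k(i,u)$, which contains $B_k(i,u')$. Under either law, each point lies outside $D$ with probability at most $\eta_k$, and the points coincide with probability at most $\eta_k$.

Permutations of $D$ preserve all the sets on which we condition, so both laws are invariant under them. Each law therefore dominates $1-3\eta_k$ times the uniform distribution on ordered pairs of distinct points of $D$. ∎

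## 4 The best guaranteed power

### 4.1 Deterministic tests

Let $\operatorname{non}(\mathcal N)$ be the least cardinality of a set that is not $m$-null, and let $\operatorname{cov}(\mathcal N)$ be the least number of $m$-null sets that cover $\Omega$. The inequality $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$ holds in the random real model, obtained by adding $\aleph_2$ random reals to a model of the continuum hypothesis (Bartoszyński and Judah 1995, Chapter 7).

**Proposition 4** *The largest guaranteed power of a deterministic Borel $\varepsilon$-test is $\varepsilon$. If $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, then no deterministic $\varepsilon$-test, Borel or not, has guaranteed power above $\varepsilon$.*

**Proof.** We first attain $\varepsilon$. Let $q(P)$ be the least $x\in[0,1]$ with $P(h_P>x)\le\varepsilon$, and let $t(P)=\{h_P\le q(P)\}$. This is a Borel $\varepsilon$-test. If $P$ and $Q$ are $\rho$-separated and $q(P)\le q(Q)$, then Lemma 1 gives
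$$r(P\mid Q)\ge Q\big(h_Q>q(Q)-\rho\big)>\varepsilon. \tag{6}$$

For the upper bound, let $t$ be any $\varepsilon$-test and fix $w\in(\varepsilon,1)$. Split $\Omega$ into halves $\Omega_0$ and $\Omega_1$ according to the first outcome. For a point $x$ and a cylinder $C$ in the opposite half, define
$$P_{x,C}=(1-w)\delta_x+w\,m(\cdot\mid C),\qquad A(x)=\bigcup_C\big(C\cap t(P_{x,C})\big).$$
The union is over the countably many cylinders in the half opposite to $x$. Since $t$ is an $\varepsilon$-test,
$$m(A(x)\mid C)\ge1-\varepsilon/w>0$$
for every such cylinder. By Lévy's zero–one law, $A(x)$ contains almost every point of that half.

We claim that, under either hypothesis of the proposition, there are $x\in\Omega_0$ and $y\in\Omega_1$ with
$$y\in A(x)\quad\text{and}\quad x\in A(y). \tag{7}$$
If $t$ is Borel, both conditions define Borel sets of pairs, and almost every pair satisfies them by Fubini's theorem. If $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, take a non-null set $X\subset\Omega_0$ of cardinality $\operatorname{non}(\mathcal N)$. The null sets $\Omega_1\setminus A(x)$, for $x\in X$, do not cover $\Omega_1$. Choose $y\in\Omega_1$ outside all of them. Since $X$ is not null, it meets $A(y)$, and (7) follows.

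By (7) there are cylinders $C$ and $D$ such that $P=P_{x,C}$ passes at $y$ and $Q=P_{y,D}$ passes at $x$. Hence $r(P\mid Q)\le w$ and $r(Q\mid P)\le w$.

It remains to check separation. At $x$ we have $P[x^n]\ge1-w$ and $Q[x^n]\le2^{-n}/m(D)$, so the lower limit in (2) is at least $1$. At every $\omega\in C\setminus\{y\}$ we have $P[\omega^n]>0$, while $Q[\omega^n]=0$ for large $n$. These points carry all of $P$. By symmetry, $P$ and $Q$ are $\rho$-separated. Letting $w\downarrow\varepsilon$ completes the proof. ∎

Under the continuum hypothesis the answer moves to the other extreme.

**Proposition 5** *Assume the continuum hypothesis. There is a deterministic category test $t$ such that, whenever $P$ and $Q$ are mutually singular, $Q(t(P))=0$ or $P(t(Q))=0$. In particular, $t$ has guaranteed power $1$ for every $\rho$.*

**Proof.** Enumerate $\Delta(\Omega)$ as $\{P_\alpha:\alpha<\omega_1\}$. For each $\gamma<\alpha$ with $P_\gamma$ singular to $P_\alpha$, choose a Borel set $E_{\alpha\gamma}$ with $P_\alpha(E_{\alpha\gamma})=0$ and $P_\gamma(E_{\alpha\gamma})=1$. Put
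$$t(P_\alpha)=t^*(P_\alpha)\setminus\bigcup_\gamma E_{\alpha\gamma}.$$
The union is countable, so $t$ is a category test. Of two mutually singular predictions, the later one fails almost surely under the earlier one. ∎

Thus, if ZFC is consistent, it does not decide whether some deterministic $\varepsilon$-test guarantees more than $\varepsilon$.

### 4.2 Random tests

Write $G(b)=1+b+\dots+b^{L-1}$, and let $\beta=\beta(\varepsilon,\rho)$ be as in (1). If $\varepsilon=0$ then $\beta=0$. If $0<\varepsilon<1$, then
$$b\varepsilon+\frac1{G(b)}-\varepsilon=\frac{1-\varepsilon+\varepsilon b^L}{G(b)}$$
is positive and tends to infinity with $b$. So the infimum in (1) is attained and $\beta>\varepsilon$. The function minimized in (1) has value $1$ and slope $\varepsilon-1$ at $b=0$, so $\beta<1$. Taking $b=1$ gives $\beta\le\varepsilon+\rho$. For $L=2$ the minimizer is $b=\varepsilon^{-1/2}-1$, which gives $\beta=2\sqrt\varepsilon-\varepsilon$.

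**Proposition 6** *The largest guaranteed power of a measurable random $\varepsilon$-test is $\beta$. More precisely:*

*(i) Some measurable random test, every realization of which is an $\varepsilon$-test, has guaranteed power at least $\beta$.*

*(ii) For every measurable random $\varepsilon$-test, every $M\ge2$ and every $\delta>0$, there are pairwise $\rho$-separated predictions $P_1,\dots,P_M$ with $r(P_u\mid P_{u'})\le\beta+\delta$ for all $u\ne u'$.*

**Proof.** (i) We may assume $\varepsilon>0$. Let $j_P(\omega)$ be the least $j\in\{1,\dots,L\}$ with $h_P(\omega)\le j\rho$, and let $j_P(\omega)=L+1$ if there is none. By Lemma 1, $j_P\le L$ $P$-almost surely, and for $\rho$-separated $P$ and $Q$,
$$j_P\ge j_Q+1\qquad Q\text{-almost surely}. \tag{8}$$

For $0\le b\le\beta/\varepsilon$ define
$$f_b(1)=0,\qquad f_b(j+1)=\beta-b\varepsilon+b\,f_b(j)\quad(1\le j\le L). \tag{9}$$
Then $f_b(j+1)=(\beta-b\varepsilon)(1+b+\dots+b^{j-1})$. Hence $f_b$ is nonnegative and nondecreasing in $j$. By (1), its largest value $(\beta-b\varepsilon)G(b)$ is at most $1$.

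The function $e_P(b)=\int f_b(j_P)\,dP$ is continuous in $b$ and vanishes at $b=\beta/\varepsilon$. Let $b(P)$ be the least $b$ with $e_P(b)\le\varepsilon$. This is Borel in $P$, because $b(P)\le c$ if and only if $\min_{b\le c}e_P(b)\le\varepsilon$. We use the rejection probability
$$\varphi(P,\omega)=f_{b(P)}\big(j_P(\omega)\big).$$

Let $P$ and $Q$ be $\rho$-separated, named so that $b=b(P)\le b(Q)$. By (8) and (9),
$$r(P\mid Q)\ge\int f_b(j_Q+1)\,dQ=\beta+b\,\big(e_Q(b)-\varepsilon\big).$$
If $b=0$, the right side is $\beta$. If $b>0$, then $e_Q>\varepsilon$ on $[0,b)$, so $e_Q(b)\ge\varepsilon$ by continuity. In both cases $r(P\mid Q)\ge\beta$.

We now realize $\varphi$ by randomizing over $\varepsilon$-tests. If $j_P(\omega)=j\ge2$ and $P(j_P=j)>0$, put
$$H_P(\omega)=P\big(\{\omega':\omega'\le\omega\text{ lexicographically}\}\mid j_P=j\big).$$
Otherwise put $H_P(\omega)=0$. All atoms of $P$ have $j_P=1$. The conditional measures above are therefore atomless, and $H_P$ is uniformly distributed under each of them.

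Draw $\theta$ uniformly from $[0,1)$. Let $t_\theta$ reject $P$ at $\omega$ when the fractional part of $H_P(\omega)+\theta$ is less than $\varphi(P,\omega)$. This family is jointly Borel and has rejection probability $\varphi$. Since $f_b(1)=0$, each $t_\theta$ rejects a true $P$ with probability $e_P(b(P))\le\varepsilon$.

(ii) Choose $b>0$ with $b\varepsilon+1/G(b)\le\beta+\delta/2$. Since $(L-1)\rho<1$, we can choose $0<a_1<\dots<a_L<1$ with all consecutive differences greater than $\rho$. Use case (F) with the weights
$$w_i=b^{L-i}/G(b),\qquad\text{so that}\quad w_L=1/G(b)\quad\text{and}\quad w_i=b\,w_{i+1}. \tag{10}$$
Identify $u\in\{1,\dots,M\}$ with the constant label sequence. By Lemma 2, the predictions $P_1,\dots,P_M$ are pairwise $\rho$-separated for every design.

Now draw the design at random. Fix $u\ne u'$ and $i<L$, and put
$$X=\int\varphi(P_u,\omega)\,dR_{u',i}(\omega),\qquad Y=\int\varphi(P_u,\omega)\,dR_{u,i+1}(\omega).$$
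The code $Z_u$ determines both $\varphi(P_u,\cdot)$ and $Y$. Given $Z_u$, the blocks of the design are still independent. By Lemma 3, the conditional average of $R_{u',i}\otimes R_{u',i}$ is therefore within $\eta=3\sum_k\eta_k$ of $R_{u,i+1}\otimes R_{u,i+1}$ in total variation.

Integrating $\varphi(P_u,\omega)$ and $\varphi(P_u,\omega)\varphi(P_u,\omega')$ against these two measures gives
$$\big|\mathbb E[X\mid Z_u]-Y\big|\le\eta,\qquad\big|\mathbb E[X^2\mid Z_u]-Y^2\big|\le\eta.$$
Hence $\mathbb E(X-Y)^2\le3\eta$.

There are fewer than $M^2L$ triples $(u,u',i)$, and $\eta\to0$ as $n_0\to\infty$. By Chebyshev's inequality, for large $n_0$ some design satisfies $|X-Y|\le\delta/2$ for all the triples. For this design, (10) yields
$$
\begin{aligned}
r(P_u\mid P_{u'})&\le w_L+\sum_{i<L}w_i\int\varphi(P_u,\cdot)\,dR_{u,i+1}+\frac\delta2\\
&\le\frac1{G(b)}+b\,r(P_u\mid P_u)+\frac\delta2\ \le\ \beta+\delta.\qquad\blacksquare
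\end{aligned}
$$

### 4.3 Tests that pass the expert almost surely

When $\varepsilon=0$, Proposition 6 gives finite families on which a measurable test has arbitrarily little power. By (6), the power cannot in general be made exactly zero at a fixed rate of separation. If the exponential rate may depend on the realization, it can be made zero on a whole continuum.

**Proposition 7** *For every measurable random $0$-test there are a Cantor set $K$, a continuous family of predictions $(P_s)_{s\in K}$, and pairwise disjoint Borel sets $(F_s)_{s\in K}$ with $P_s(F_s)=1$, such that:*

*(i) $\varphi(P_s,\omega)=0$ for all $s,s'\in K$ and all $\omega\in F_{s'}$;*

*(ii) for $s\ne s'$, we have $\liminf_n\frac1n\log(P_s[\omega^n]/P_{s'}[\omega^n])>0$ $P_s$-almost surely.*

For a deterministic Borel test such as $t^*$, part (i) says that $\bigcup_sF_s\subset\bigcap_st(P_s)$. The data identify the true member of the family almost surely, yet a non-expert who guesses any member passes as surely as the expert does.

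**Proof.** Use case (I). The possible codes form a compact space $\mathcal Z$, a product of finite sets, which does not depend on the label sequence. Let $P(z)$ be the prediction with code $z$, and define the Borel set
$$N=\{(z,\omega)\in\mathcal Z\times\Omega:\varphi(P(z),\omega)>0\}.$$
For every $z$, the section of $N$ at $z$ is $P(z)$-null.

For $\kappa\in\{2,3,\dots,\infty\}$, say that a pair of label sequences $(s,s')$ *splits at* $\kappa$ if $s_k=s'_k$ for $k<\kappa$ and $s_k\ne s'_k$ for $k\ge\kappa$. For such a pair, let $\xi_\kappa$ be the law of $(Z_s,\omega)$ when the design is random and $\omega$ is drawn from $P_{s'}$. The labels within each block are exchangeable, so this law depends only on $\kappa$.

We first show that $\xi_\kappa(N)=0$. This is immediate for $\kappa=\infty$. For finite $\kappa$, fix a level $i$ and condition on $Z_s$. The conditional average of $R_{s',i}$ is a product measure $\bigotimes_k\nu_k$. By (4), each $\nu_k$ is concentrated on $V_k(i+1,s_k)$. By Lemma 3, it is within $3\eta_k$ of the uniform measure on that set once $k\ge\max\{\kappa,i+1\}$.

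Replace the factors after the $l$th by these uniform measures. The result is absolutely continuous with respect to $R_{s,i+1}$, and it converges to $\bigotimes_k\nu_k$ in total variation as $l\to\infty$. Thus
$$\bigotimes_k\nu_k\ll R_{s,i+1}\ll P_s.$$
Averaging over $i$ and $Z_s$ gives $\xi_\kappa(N)=0$.

Next we choose $K$. Let $\xi=\sum_\kappa p_\kappa\xi_\kappa$, where the $p_\kappa$ are positive and sum to 1. Since $\xi(N)=0$, there are clopen sets $U_j\subset\mathcal Z\times\Omega$ with $\xi(U_j)\le8^{-j}$ such that every point of $N$ belongs to infinitely many of them (Fact A in the appendix). Choose $k_1<k_2<\cdots$ so that $U_j$ depends only on the first $k_j$ blocks of $z$ and $\omega$. Put
$$d(k)=\min\big\{\lfloor\log k\rfloor,\ |\{j:k_j\le k\}|\big\}.$$

To each $\sigma\in\{0,1\}^{\mathbb N}$ associate the label sequence whose $k$th term is one plus the integer with binary digits $\sigma_1,\dots,\sigma_{d(k)}$. Let $K$ be the set of these sequences. Because $d$ is nondecreasing and unbounded, $K$ is a Cantor set and every pair of its members splits at some $\kappa$. Its members have at most $2^j$ distinct initial segments of length $k_j$.

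We now choose the design. For a pair $(s,s')\in K^2$ that splits at $\kappa$, consider the random variable
$$P_{s'}\big(\{\omega:(Z_s,\omega)\in U_j\}\big). \tag{11}$$
It has expectation $\xi_\kappa(U_j)$, and it depends on the pair only through their initial segments of length $k_j$. Let $T_{\kappa j}$ be the sum of (11) over the at most $4^j$ pairs of initial segments that arise from pairs splitting at $\kappa$. Then
$$\mathbb E\,T_{\kappa j}\le4^j\xi_\kappa(U_j)\le2^{-j}/p_\kappa.$$
We can therefore fix a design for which $\sum_jT_{\kappa j}<\infty$ for every $\kappa$.

For $s'\in K$, let $E_{\kappa j}(s')$ be the set of $\omega$ such that $(Z_s,\omega)\in U_j$ for some $s\in K$ with $(s,s')$ splitting at $\kappa$. This is a finite union of clopen sets, and $P_{s'}(E_{\kappa j}(s'))\le T_{\kappa j}$. Define
$$F_{s'}=\Big\{\omega:\omega_{(k)}\in\bigcup_{i\le k}B_k(i,s'_k)\text{ for all large }k\Big\}\setminus\bigcup_\kappa\limsup_jE_{\kappa j}(s').$$
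Lemma 2 and the Borel–Cantelli lemma give $P_{s'}(F_{s'})=1$. The sets $F_{s'}$ are disjoint, since distinct members of $K$ have different labels in all late blocks.

Suppose that $\varphi(P_s,\omega)>0$ for some $s\in K$. Then $(Z_s,\omega)$ lies in infinitely many $U_j$. For any $s'\in K$, it follows that $\omega\in\limsup_jE_{\kappa j}(s')$, where $(s,s')$ splits at $\kappa$. Hence $\omega\notin F_{s'}$, which proves (i).

Part (ii) follows from Lemma 2. Finally, $s\mapsto P_s$ is continuous because the probability of each cylinder depends on finitely many labels. ∎

### 4.4 Finitely determined tests

Guaranteed power does not conflict with unmanipulability. Intersecting each acceptance set with $t^*(P)$ makes it category I and makes the test unmanipulable. It does not add to the expert's risk or reduce the test's power.

Following Dekel and Feinberg (2005), call a test *finitely determined* if every $t(P)$ is closed and nowhere dense. Rejection then takes place after finitely many observations. Our upper bounds apply to these tests, and they remain sharp.

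**Proposition 8** *Let $0<\varepsilon<1$ and $\delta>0$. Using only unmanipulable, finitely determined $\varepsilon$-tests, one can obtain guaranteed power at least $\varepsilon-\delta$ with a deterministic Borel test, and at least $\beta(\varepsilon,\rho)-\delta$ with a measurable random test. Under the continuum hypothesis, one can obtain guaranteed power $1$ with a deterministic test.*

**Proof.** Take $\varepsilon'\in(0,\varepsilon)$. Start with the test of Proposition 4 or Proposition 6(i) for error $\varepsilon'$, or with the test of Proposition 5, and intersect it with $t^*$.

Shrink each acceptance set to a closed subset, losing at most $\varepsilon-\varepsilon'$ of its $P$-probability. In the first two cases, Fact B in the appendix allows this to be done in a jointly Borel way. In the third case, regularity of $P$ suffices.

A closed category I set is nowhere dense, and shrinking preserves unmanipulability and does not reduce guaranteed power. Finally, $\beta(\cdot,\rho)$ is concave and hence continuous on $(0,1)$. It suffices to take $\varepsilon'$ close to $\varepsilon$. ∎

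## 5 Appendix

We include proofs of the two standard facts used above.

**Fact A.** *Let $\xi$ be a probability measure on a countable product of finite sets, and let $\xi(N)=0$. There are clopen sets $U_j$ with $\xi(U_j)\le8^{-j}$ and $N\subset\limsup_jU_j$.*

**Proof.** For each $n\ge1$, cover $N$ by an open set of measure at most $16^{-n}$, and write it as a countable disjoint union of clopen sets. List all these pieces in one sequence. Their measures sum to less than $1/8$, and every point of $N$ lies in infinitely many terms.

Cut the sequence into consecutive finite batches so that the terms after batch $j$ have total measure at most $8^{-j-1}$. Let $U_j$ be the union of batch $j$. ∎

**Fact B.** *Let $x\mapsto P_x$ be a Borel map from a standard Borel space $X$ to $\Delta(\Omega)$, and let $A\subset X\times\Omega$ be Borel. For every $\delta>0$ there are Borel sets $A^-\subset A\subset A^+$, with closed and open sections respectively, such that $P_x(A^+_x\setminus A^-_x)\le\delta$ for all $x$.*

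**Proof.** The class of sets $A$ with this property contains the products of a Borel set and a clopen set, and it is closed under complements. It remains to show that it is closed under countable unions.

Given $A_1,A_2,\dots$ in the class, choose $A_n^\pm$ with error $\delta2^{-n-1}$, and put $A^+=\bigcup_nA_n^+$. Let $n(x)$ be the least integer for which $\bigcup_{n\le n(x)}(A_n^-)_x$ misses at most $\delta/2$ of the $P_x$-measure of $\bigcup_n(A_n^-)_x$. Take this finite union as $A_x^-$. Since $n(x)$ is Borel in $x$, the sets $A^\pm$ have the required properties. ∎
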